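\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\step}[2]{\par\medskip\noindent\textit{Step #1: #2. --- }}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\range}{Range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\h}{{\mathrm h}}
\newcommand{\p}{{\mathrm p}}
\newcommand{\eu}{\mathrm e}
\newcommand{\iu}{\mathrm i}
\newcommand{\diff}{\,\mathrm d}
\newcommand{\cost}{\mathcal C}
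\newcommand{\End}{\mathcal E}
\newcommand{\Ta}{T_{\mathrm a}}
\renewcommand{\epsilon}{\varepsilon}

\title{The cost of approximate controls for parabolic-transport systems below the minimal time of null-controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear parabolic-transport systems with constant coefficients on the one-dimensional torus, with a distributed control that satisfies the spectral Kalman rank condition. Koenig and Lissy proved that regular data are null-controllable after a time $T^*$, and that no Sobolev regularity is sufficient before $T^*$. We determine how much controllability is left in smaller time. Approximate controllability has its own minimal time $\Ta\leq T^*$, which is zero if the characteristic polynomial of the system is irreducible. For all but finitely many $T\in(\Ta,T^*)$, reducing the data of frequency at most $N$ by a fixed, sufficiently large factor has worst-case cost $\exp((\kappa+o(1))N\log N)$. At the same times and in the irreducible case, steering any given nonzero trigonometric polynomial within distance $\epsilon$ of zero costs $\epsilon^{-\theta+o(1)}$. The constants $\kappa$ and $\theta$ are positive and explicit. For the linearized barotropic Navier-Stokes system, $\theta=1/2$. The upper bounds come from harmonic measure on the spectral curve of the system, and the matching lower bounds from exact solutions of the adjoint system built with the Riemann-Roch theorem.
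\end{abstract}

\section{Introduction}
\subsection{Context and state of the art}
A system that couples transport equations with parabolic equations has two speeds of propagation. Its singularities follow the characteristics, while the diffusion can carry a smooth signal everywhere at once. The first mechanism governs null-controllability. Beauchard, Koenig and Le Balc'h~\cite{BKL20} proved that, with one control per equation, the minimal time for $L^2$ data is the time $T^*$ that the slowest characteristics need to reach the control region. Koenig and Lissy~\cite{KL23} treated arbitrary control matrices. Under a spectral Kalman condition, they steer to zero all the $H^{4d(d-1)}$ data of a system of $d$ equations in any time $T>T^*$. With WKB solutions, they also show that if $T<T^*$, every space $H^k$ contains data that cannot be steered to zero~\cite[Theorem~1 and Proposition~18]{KL23}. Related obstructions are proved in~\cite{Maity15,AMM22}. For the linearized compressible Navier-Stokes equations, see also~\cite{CMRR14,Kumbhakar23}.

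These results leave open what the second mechanism can achieve before $T^*$. They do not exclude that very regular data, such as trigonometric polynomials, can be steered to zero in small time. Nor do they say whether approximate controls exist, or how large they have to be.

The cost of approximate controls is well studied for single equations, see~\cite{FZ00} for the heat equation. For the wave equation without geometric control condition, in large enough time, an error $\epsilon$ costs at most $\eu^{C/\epsilon}$ for data with one additional derivative, and this is optimal in general. This is due to Lebeau~\cite{Lebeau92} in the analytic case and, after work of Robbiano~\cite{Robbiano95}, to Laurent and L\'eautaud~\cite{LL19} in the smooth case. Closer to our setting, Rosier and Rouchon~\cite{RR07} studied the approximate boundary controllability of the wave equation with structural damping, and showed that this equation is not spectrally controllable. Micu~\cite{Micu01} had found the same phenomenon for the linearized Benjamin-Bona-Mahony equation, along with bounds of the form $\eu^{CN\log N}$ for the control of the first $N$ modes. These two works rely on an accumulation point of the spectrum, which corresponds to a zero transport speed. We know of no earlier sharp estimate of the cost for parabolic-transport systems in time $T<T^*$.

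\subsection{Presentation of the control problem}
Let $\T=\R/2\pi\Z$, let $\omega\subset\T$ be a nonempty open set, and let $A,B,K\in\mathcal M_d(\R)$ and $M\in\mathcal M_{d,m}(\R)$. We consider
\begin{equation}\label{Syst}\tag{Sys}
\partial_tf-B\partial_x^2f+A\partial_xf+Kf=Mu\mathbf 1_\omega\ \text{ in }(0,T)\times\T,\qquad f(0)=f_0.
\end{equation}
States and controls are complex valued. For real data, the real part of a control does at least as well as the control itself. The structural hypotheses are those of~\cite{BKL20,KL23}:
\begin{gather}
d=d_\h+d_\p,\quad d_\h\geq1,\quad d_\p\geq1,\tag{H.1}\label{H1}\\
B=\diag(0,D),\quad D\in\mathcal M_{d_\p}(\R),\tag{H.2}\\
\Re\delta>0\text{ for every }\delta\in\Sp(D),\tag{H.3}\\
\text{the upper left $d_\h\times d_\h$ block $A'$ of $A$ is diagonalizable over }\R.\tag{H.4}
\end{gather}
With $B_n=-n^2B-\iu nA-K$ and $[B_n|M]=(M\ \ B_nM\ \cdots\ B_n^{d-1}M)$, we also assume that
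\begin{equation}\tag{H.5}\label{H5}
\rank[B_n|M]=d\text{ for some }n\in\Z\text{ (hence for all but finitely many $n$).}
\end{equation}
Denoting the Fourier coefficients by $c_n$, the relevant space of data is
\[
E=\{f\in L^2(\T)^d\colon c_n(f)\in\range[B_n|M]\text{ for all }n\in\Z\}.
\]
It is all of $L^2(\T)^d$ if the rank condition holds for every $n$. Data outside $E$ cannot be brought arbitrarily close to zero. Let $E_N$ be the space of trigonometric polynomials of degree at most $N$ that belong to $E$. The costs that we study are
\begin{align*}
\cost(f_0,\epsilon)&=\inf\{\|u\|_{L^2((0,T)\times\omega)}\colon\|f(T)\|_{L^2}\leq\epsilon\},\\
\cost_N(\epsilon)&=\sup\{\cost(f_0,\epsilon)\colon f_0\in E_N,\ \|f_0\|_{L^2}\leq1\}.
\end{align*}

\subsection{Main results}
Let $\ell$ be the largest length of a connected component of $\T\setminus\omega$. We assume throughout that $\ell>0$. Set $\mu_*=\min\{|\mu|\colon\mu\in\Sp(A')\}$ and $T^*=\ell/\mu_*$, with the convention $\ell/0=+\infty$.

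Our results are expressed with the \emph{characteristic polynomial}
\[
\chi(\xi,\lambda)=\det(\lambda+\xi^2B-\iu\xi A+K).
\]
As $|\xi|\to\infty$, it has $d_\h$ \emph{hyperbolic} roots $\lambda=\iu\mu\xi+O(1)$, with speeds $\mu\in\Sp(A')$, and $d_\p$ \emph{parabolic} roots $\lambda\sim-\delta\xi^2$, with $\delta\in\Sp(D)$. A hyperbolic root, or its speed, is called \emph{slow} if $|\mu|T<\ell$ and \emph{fast} otherwise. By a \emph{factor} we mean an irreducible factor of $\chi$ in $\C[\xi,\lambda]$, monic in $\lambda$. For a factor $P$, set
\begin{align*}
w_P&=\#\{\text{hyperbolic roots of }P\}+2\,\#\{\text{parabolic roots of }P\},\\
\nu_P&=\#\{\text{slow roots of }P\},\\
L_P&=\max\{\ell-|\mu|T\colon\mu\text{ is a slow speed of }P\}\qquad(L_P=0\text{ if }\nu_P=0).
\end{align*}
Let $\Ta$ be the largest value of $\ell/\max\{|\mu|\colon\mu\text{ is a speed of }P\}$ among the factors $P$ without parabolic root, and $\Ta=0$ if there is no such factor. Thus $\Ta\leq T^*$, and $T<\Ta$ if and only if $\nu_P=w_P$ for some $P$. For $T>\Ta$, define
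\begin{equation}\label{eq-constants}
\theta_P=\frac{\nu_P}{w_P-\nu_P},\qquad\theta=\max_P\theta_P,\qquad\kappa=\max_P\frac{L_P}2(1+\theta_P).
\end{equation}
If $\chi$ is irreducible and has $\nu$ slow roots, then $\Ta=0$ and, for $T<T^*$,
\[
\theta=\frac{\nu}{d_\h+2d_\p-\nu},\qquad\kappa=\frac{\ell-\mu_*T}2\cdot\frac{d_\h+2d_\p}{d_\h+2d_\p-\nu}.
\]

Our main result gives the cost at high frequency.
\begin{theorem}\label{th-high}
Assume \eqref{H1}--\eqref{H5}. Let $T\in(\Ta,T^*)$ be such that $|\mu|T\neq\ell$ for every $\mu\in\Sp(A')$. There exists $\epsilon_0>0$ such that, as $N\to\infty$,
\[
\log\cost_N(\epsilon)=(\kappa+o(1))\,N\log N,
\]
uniformly for $\eu^{-\sqrt N}\leq\epsilon\leq\epsilon_0$.
\end{theorem}

The second result gives the cost for a fixed initial condition.
\begin{theorem}\label{th-fixed}
Under the hypotheses of Theorem~\ref{th-high}, every trigonometric polynomial $f_0\in E$ satisfies $\cost(f_0,\epsilon)\leq\epsilon^{-\theta+o(1)}$ as $\epsilon\to0$, and some of them satisfy
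\begin{equation}\label{eq-fixed}
\cost(f_0,\epsilon)=\epsilon^{-\theta+o(1)}.
\end{equation}
If $\chi$ is irreducible, \eqref{eq-fixed} holds for every nonzero trigonometric polynomial $f_0\in E$.
\end{theorem}

The restriction $T>\Ta$ is the natural one.
\begin{theorem}\label{th-time}
Assume \eqref{H1}--\eqref{H5}. If $T>\Ta$, every $f_0\in E$ can be steered arbitrarily close to any element of $E$ in time $T$. If $T<\Ta$, some $f_0\in E$ cannot be steered arbitrarily close to $0$ in time $T$.
\end{theorem}

In Sobolev spaces, Theorem~\ref{th-high} takes the following form.
\begin{corollary}\label{th-sobolev}
Under the hypotheses of Theorem~\ref{th-high}, for every $s>0$ there exist $c,C>0$ such that, for $\epsilon$ small enough,
\[
\exp\Big(c\,\epsilon^{-1/s}\log\frac1\epsilon\Big)\leq\sup_{f_0\in E,\ \|f_0\|_{H^s}\leq1}\cost(f_0,\epsilon)\leq\exp\Big(C\epsilon^{-1/s}\log\frac1\epsilon\Big).
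\]
\end{corollary}

\begin{remark}
\begin{itemize}
\item The lower bounds do not use the hypothesis $|\mu|T\neq\ell$. In particular, if $\chi$ is irreducible and $T<T^*$, \emph{no} nonzero trigonometric polynomial can be steered to zero, even with $M=I_d$. In contrast, all those of $E$ can be steered to zero if $T>T^*$~\cite[Theorem~12]{KL23}.
\item The constants $\kappa$ and $\theta$ do not depend on $M$. At this precision, one control satisfying \eqref{H5} is as efficient on $E$ as $d$ controls.
\item The time $T^*$ involves only the slowest speed, whereas the cost involves all of them. If $\chi$ is irreducible, $\kappa$ and $\theta$ jump down at each time $\ell/|\mu|<T^*$.
\item The logarithm in Corollary~\ref{th-sobolev} makes the cost larger than for the wave equation. This is compatible with the quantitative Holmgren theorem of~\cite{LL19}, because the region that the slow characteristics do not connect to $\omega$ is bounded by characteristic lines.
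\end{itemize}
\end{remark}

\subsection{Scope and organization of the article}
Theorem~\ref{th-high} requires no simplicity of the spectra of $A'$ and $D$, no diagonalizability of $D$, and no regularity of $\omega$. We do not determine the constants at the exceptional times $\ell/|\mu|$, nor the best constants in Corollary~\ref{th-sobolev}.

The formulas~\eqref{eq-constants} have an electrical interpretation, which guides the proofs. Suppose that a normalized solution of the adjoint system has size $\eu^{-\Lambda}$ on $\omega$. Its localized Fourier transform defines a holomorphic function on the curve $\{P=0\}$. This function has size about $\eu^{-\Lambda}$ at $|\xi|\approx\Lambda^{1/2}$ on the parabolic sheets, and at $|\xi|\approx\Lambda$ on the fast sheets. On the slow sheets, it only has size $\eu^{o(\Lambda)}$ for $|\xi|=o(\Lambda)$. A sheet cut at radius $R$ acts as a resistance $\log R$. Parabolic sheets therefore conduct twice as well as hyperbolic ones, and the slow sheets make up the fraction $\nu_P/w_P$ of the total conductance.

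Section~\ref{sec-prelim} describes the curves. Section~\ref{sec-upper} proves the upper bounds. There, the Fourier transform on an interval is used as in the global relation of Fokas~\cite{Fokas97}, and the unobserved components are eliminated by a dual form of the algebraic solvability argument of~\cite[\S3.2]{KL23}. Section~\ref{sec-lower} proves the lower bounds. Holomorphic dependence on the frequency was used to disprove observability in~\cite{Koenig17,BKL20}. Our solutions have a prescribed behaviour on each sheet, in the manner of Baker-Akhiezer functions~\cite{Krichever77}. Section~\ref{sec-examples} computes the constants for some systems of two and three equations.

\section{Notations and preliminary results}\label{sec-prelim}
We give $\T$ the measure $\diff x/2\pi$. The norms of $L^2(\T)$ and $L^2((0,T)\times\omega)$ are written $\|\cdot\|$ and $\|\cdot\|_\omega$, and $\pi_N$ is the orthogonal projection on $E_N$. The constants $C,c>0$ and the symbols $O$, $o$ may depend on the system, on $T$, on $\omega$ and on fixed auxiliary parameters. They are uniform with respect to the solution under consideration.

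\subsection{Duality}
Set $G(\xi)=-\xi^2B^*+\iu\xi A^*-K^*$. Then $G(n)=B_n^*$ for $n\in\Z$, and $\chi(\xi,\lambda)=\det(\lambda-G(\xi))$. An \emph{adjoint solution} is a solution of $\partial_tg=G(-\iu\partial_x)g$ on $[0,T]\times\T$ with $g(0)\in L^2(\T)^d$. This equation is well-posed~\cite[\S2.2]{BKL20}, that is, $|\eu^{tG(n)}|\leq C$ for $0\leq t\leq T$ and $n\in\Z$. The next lemma is classical.

\begin{lemma}\label{th-dual}
Let $\epsilon>0$ and $\varrho\geq0$. Then $\cost(f_0,\epsilon)\leq\varrho$ if and only if every adjoint solution satisfies
\[
|\langle f_0,g(T)\rangle|\leq\varrho\|M^*g\|_\omega+\epsilon\|g(0)\|.
\]
\end{lemma}
\begin{proof}
The direct implication follows from
\begin{equation}\label{eq-dual}
\langle f(T),g(0)\rangle=\langle f_0,g(T)\rangle+\int_0^T\langle\mathbf 1_\omega u(t),M^*g(T-t)\rangle\diff t.
\end{equation}
Conversely, the set $\{f(T)+y\colon\|u\|_\omega\leq\varrho,\ \|y\|\leq\epsilon\}$ is convex and weakly compact. If it does not contain $0$, a vector $g(0)$ that separates it from $0$ violates the inequality.
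\end{proof}

Let $\mathcal K(\xi)$ be the $md\times d$ matrix with blocks $M^*G(\xi)^k$, $0\leq k<d$, so that $\mathcal K(n)=[B_n|M]^*$. By \eqref{H5}, one of its $d\times d$ minors is a nonzero polynomial $q$. Cramer's rule gives a polynomial matrix $Q$ with
\begin{equation}\label{eq-cramer}
Q(\xi)\mathcal K(\xi)=q(\xi)I_d.
\end{equation}

\subsection{High frequencies}
We have $G(\xi)=-\xi^2(B^*-zA^*-z^2K^*)$ with $z=\iu/\xi$. Analytic perturbation theory at $z=0$ gives the following facts, see~\cite[Ch.~II, \S1.4]{Kato95} and~\cite[Propositions~5--7]{BKL20}.

For $r$ large, there are projections $\Pi^\h_\mu(\xi)$, $\mu\in\Sp(A')$, and $\Pi^\p_\delta(\xi)$, $\delta\in\Sp(D)$, that are holomorphic and bounded on a neighbourhood of $\{|\xi|\geq r\}$ and whose sum is $I_d$. They are the total spectral projections of $G(\xi)$ for the eigenvalues $\iu\mu\xi+O(1)$ and $-(\delta+o(1))\xi^2$ respectively. Moreover $(G(\xi)-\iu\mu\xi)\Pi^\h_\mu(\xi)$ is bounded. Hence, for some $C_1\geq1$,
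\begin{equation}\label{eq-hyp}
|\eu^{tG(\xi)}\Pi^\h_\mu(\xi)|\leq C_1\eu^{-t\mu\Im\xi}\qquad(|\xi|\geq r,\ |t|\leq T).
\end{equation}
For small $\eta>0$ and large $|\xi|$, we can write
\[
\eu^{tG(\xi)}\Pi^\p_\delta(\xi)=\frac1{2\iu\pi}\oint_{|y-\delta|=\eta}\eu^{-t\xi^2y}\big(y+\xi^{-2}G(\xi)\big)^{-1}\diff y.
\]
Thus, for every $\eta>0$, there exist $C_\eta$ and $r_\eta$ such that
\begin{equation}\label{eq-par}
|\eu^{tG(\xi)}\Pi^\p_\delta(\xi)|\leq C_\eta\eu^{-t\Re(\delta\xi^2)+\eta|t||\xi|^2}\qquad(|\xi|\geq r_\eta,\ t\in\R).
\end{equation}

\subsection{The spectral curves}
For a factor $P$, let $\overline\Sigma_P$ be the compact Riemann surface of the algebraic function $P(\xi,\lambda)=0$, see~\cite[\S8]{Forster81}. It is connected because $P$ is irreducible. We view $\xi$ and $\lambda$ as meromorphic functions of $p\in\overline\Sigma_P$, and we set $\Sigma_P=\{\xi\neq\infty\}$.

For all but finitely many $p$, let $\Pi(p)$ be the spectral projection of $G(\xi(p))$ on the generalized eigenspace of $\lambda(p)$. By B\'ezout's identity over the field of meromorphic functions on $\overline\Sigma_P$, it is a polynomial in $G$ with coefficients in that field. So $\Pi$ is meromorphic on $\overline\Sigma_P$. We fix a nonzero polynomial $\Delta$ such that $\Delta(\xi)\Pi(p)$ is holomorphic on every $\Sigma_P$.

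We enlarge $r$ so that $r\in\N+\frac12$ and so that $\{|\xi|<r\}$ contains the zeros of $q$, of $\Delta$, and of the discriminant of the product of the distinct factors. The part of $\Sigma_P$ above $\{|\xi|\geq r\}$ is then a finite union of connected unramified coverings, which we call the \emph{ends}. For an end $\End$, we denote by $e_\End$ its number of sheets and by $\End(\rho)$ the closed curve of $\End$ above $\{|\xi|=\rho\}$.

Each end is associated with one $\mu$ or one $\delta$, so it is slow, fast or parabolic. On $\Sigma_P$,
\begin{equation}\label{eq-count}
\sum_{\text{slow}}e_\End=\nu_P,\qquad\sum_{\text{fast}}e_\End+2\sum_{\text{parabolic}}e_\End=w_P-\nu_P.
\end{equation}
On an end, $|\Pi(p)|\leq C|\xi|^C$, and $\Pi(p)$ is a subprojection of the corresponding $\Pi^\h_\mu(\xi)$ or $\Pi^\p_\delta(\xi)$.

The \emph{trace} of a function on $\Sigma_P$ is its sum over the points above $\xi$, counted with multiplicity. The trace of a holomorphic function is entire. The trace $\Pi_P(\xi)$ of $\Pi(p)$ is a rational function of $\xi$, and $\sum_P\Pi_P=I_d$, where the sum is over the distinct factors.

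\section{Upper bounds on the cost}\label{sec-upper}
In this section, we assume that $T>\Ta$ and that $|\mu|T\neq\ell$ for all $\mu\in\Sp(A')$. We allow $T>T^*$. Set
\[
U_P=\frac{w_P-\nu_P}{w_P}=\frac1{1+\theta_P},\qquad U=\min_PU_P=\frac1{1+\theta}.
\]
All the upper bounds follow from a quantitative unique continuation property.

\begin{prop}\label{th-stab}
Consider the adjoint solutions such that $\|g(0)\|\leq1$ and $\|M^*g\|_\omega\leq\eu^{-\Lambda}$.
\begin{enumerate}
\item For fixed $N$, we have $\|\pi_Ng(T)\|\leq\eu^{-(U-o(1))\Lambda}$ as $\Lambda\to\infty$.
\item For every $\gamma>\kappa$, there exists $c>0$ such that $\|\pi_Ng(T)\|\leq\eu^{-cN}$ when $\Lambda=\gamma N\log N$ and $N$ is large enough.
\end{enumerate}
\end{prop}

Fix $\gamma>\kappa$. Choose $\tau<T/2$ and $\sigma>\ell/2$, so close to these bounds that $|\mu|\tau>\sigma$ for every fast speed, and $\sigma-|\mu|\tau<\gamma U_P$ for every factor $P$ and every slow speed $\mu$ of $P$. This is possible since $L_P/2\leq\kappa U_P$. Then choose $\sigma_P$ and $\beta_P$ such that
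\begin{equation}\label{eq-param}
0<\sigma_P<\beta_P<\gamma U_P,\qquad\sigma-|\mu|\tau\leq\sigma_P\ \text{ for every speed $\mu$ of $P$}.
\end{equation}
In the next two subsections, $v\colon[-\tau,\tau]\times\C\to\C^d$ is any smooth function, holomorphic in $\xi$, such that
\begin{equation}\label{eq-v}
|v(t,\xi)|\leq\eu^{\sigma|\Im\xi|},\qquad|(\partial_t-G(\xi))v(t,\xi)|\leq\eu^{-\Lambda}(1+|\xi|)\eu^{\sigma|\Im\xi|}.
\end{equation}
We write $v_0=v(0,\cdot)$. For $s=\pm\tau$, Duhamel's formula reads
\begin{equation}\label{eq-duhamel}
v_0(\xi)=\eu^{-sG(\xi)}v(s,\xi)-\int_0^s\eu^{-tG(\xi)}(\partial_t-G(\xi))v(t,\xi)\diff t.
\end{equation}

\subsection{Estimates on the ends}
Let $\delta\in\Sp(D)$ and $\eta>0$. Apply $\Pi^\p_\delta$ to~\eqref{eq-duhamel}, with $s$ of sign opposite to $\Re(\delta\xi^2)$. By~\eqref{eq-par}, if $|\xi|\geq r_\eta$ and $|\Re(\delta\xi^2)|\geq2\eta|\xi|^2$, then
\begin{equation}\label{eq-v-par}
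|\Pi^\p_\delta v_0(\xi)|\leq C_\eta'|\xi|\eu^{\sigma|\Im\xi|}\big(\eu^{-\eta\tau|\xi|^2}+\eu^{-\Lambda}\big).
\end{equation}

Now let $\mu\in\Sp(A')$. Choose $s_\pm\in\{-\tau,\tau\}$ with $s_\pm\mu=\mp|\mu|\tau$, and set $y_\pm=\eu^{-s_\pm G}\Pi^\h_\mu v(s_\pm,\cdot)$. These functions are holomorphic near $\{|\xi|\geq r\}$. By~\eqref{eq-hyp} and~\eqref{eq-duhamel},
\begin{equation}\label{eq-v-hyp}
|y_\pm(\xi)|\leq C\eu^{(\sigma-|\mu|\tau)|\Im\xi|}\ \text{ if }\pm\Im\xi\geq0,\qquad|\Pi^\h_\mu v_0(\xi)-y_\pm(\xi)|\leq C\eu^{-\Lambda}|\xi|\eu^{C|\Im\xi|}.
\end{equation}

\begin{lemma}\label{th-fast}
Let $\mu$ be a fast speed and $R=\lceil2\Lambda/\log\Lambda\rceil$. Then $|\Pi^\h_\mu v_0(\xi_0)|\leq\eu^{-(1-o(1))\Lambda}$, uniformly for $|\xi_0|=R$ and $|\Im\xi_0|\geq1$.
\end{lemma}
\begin{proof}
Let $c_\mu=|\mu|\tau-\sigma>0$, and consider the entire function
\[
\Psi(\xi)=\Big(\frac\xi{\xi_0}\Big)^R\Big(\frac{\sin z}z\Big)^{R+3},\qquad z=\frac{c_\mu(\xi-\xi_0)}{R+3}.
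\]
It satisfies $\Psi(\xi_0)=1$. Since $|z^{-1}\sin z|\leq2\eu^{|\Im z|}/(1+|z|)$ and $1+|\xi|/R\leq C(1+|z|)$,
\[
|\Psi(\xi)|\leq C^R\Big(\frac{|\xi|}R\Big)^R\Big(1+\frac{|\xi|}R\Big)^{-R-3}\eu^{c_\mu|\Im\xi|}.
\]
Apply the residue theorem to $\Psi y_\pm/(\xi-\xi_0)$ in $\{|\xi|>r,\ \pm\Im\xi>0\}$. By~\eqref{eq-v-hyp}, the integrand is $O(|\xi|^{-4})$ at infinity. Adding the two identities expresses $2\iu\pi y_\pm(\xi_0)$, where $\pm$ is the sign of $\Im\xi_0$, as the sum of
\[
\int_{\R\setminus[-r,r]}\frac{\Psi(\xi)(y_+(\xi)-y_-(\xi))}{\xi-\xi_0}\diff\xi
\]
and of two integrals over half-circles of radius $r$. On the real axis, $|y_+-y_-|\leq C\eu^{-\Lambda}|\xi|$ and $|\xi-\xi_0|\geq1$, so the displayed integral is at most $C^R\eu^{-\Lambda}$. The half-circles contribute at most $C^RR^{-R}$, and $R\log R\geq\Lambda$ for large $\Lambda$. Using~\eqref{eq-v-hyp} once more, $|\Pi^\h_\mu v_0(\xi_0)|\leq C^R\eu^{-\Lambda}$. Since $R=o(\Lambda)$, the lemma follows.
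\end{proof}

\subsection{Propagation of smallness on the spectral curves}
For each factor $P$, the function $V(p)=\Delta(\xi)\Pi(p)v_0(\xi)$ is holomorphic on $\Sigma_P$. Hence $\log|V|$ is subharmonic, or identically $-\infty$. We first bound $V$ at bounded frequencies, by a two-constants argument.

\begin{lemma}\label{th-harmonic}
On every compact subset of $\Sigma_P$, we have $|V|\leq\eu^{-(U_P-o(1))\Lambda}$. On every compact subset of $\C$, we have $|v_0|\leq\eu^{-(U-o(1))\Lambda}$.
\end{lemma}
\begin{proof}
The second assertion follows from the first, by summing over all the sheets above a large circle and applying the maximum principle. We prove the first one.

\step{1}{A harmonic majorant} Let $\Omega_\Lambda\subset\Sigma_P$ be the relatively compact domain obtained by cutting the hyperbolic ends at the radius $R$ of Lemma~\ref{th-fast}, and the parabolic ends at the radius $R'=\Lambda^{1/2}\log\Lambda$. Both radii are $o(\Lambda)$, so \eqref{eq-v} gives $\log|V|\leq o(\Lambda)$ on $\partial\Omega_\Lambda$.

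Fix a continuous function $\phi$ from the unit circle to $[0,1]$, vanishing near the finitely many points where $\Im\xi=0$ or $\Re(\delta\xi^2)=0$ for some $\delta\in\Sp(D)$. Its mean value $\bar\phi$ can be taken arbitrarily close to $1$. Let $H_\Lambda$ be the harmonic function on $\Omega_\Lambda$ with boundary values $0$ on the slow ends and $\phi(\xi/|\xi|)$ on the other ends. At the boundary points where $H_\Lambda\neq0$, Lemma~\ref{th-fast} and~\eqref{eq-v-par} give $\log|V|\leq-\Lambda+o(\Lambda)$. By the maximum principle,
\begin{equation}\label{eq-majorant}
\log|V|\leq-\Lambda H_\Lambda+o(\Lambda)\quad\text{in }\Omega_\Lambda.
\end{equation}

\step{2}{Limit of the majorant} Since $0\leq H_\Lambda\leq1$, every sequence $\Lambda\to\infty$ has a subsequence along which $H_\Lambda$ converges locally uniformly on $\Sigma_P$. The limit is bounded and harmonic, so it extends harmonically to the compact connected surface $\overline\Sigma_P$. It is therefore a constant $H_\infty$.

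On an end $\End$, the mean value of $H_\Lambda$ over $\End(\rho)$ is an affine function of $\log\rho$. Let $k_\End$ be its slope. The flux of $H_\Lambda$ through $\End(\rho)$ is $2\pi e_\End k_\End$, so Green's formula gives $\sum_\End e_\End k_\End=0$. We compute the slopes from the mean values at $\rho=r$ and on $\partial\Omega_\Lambda$. Since $\log R\sim\log\Lambda$ and $\log R'\sim\frac12\log\Lambda$,
\[
k_\End\log\Lambda\longrightarrow
\begin{cases}
-H_\infty&\text{if $\End$ is slow,}\\
\bar\phi-H_\infty&\text{if $\End$ is fast,}\\
2(\bar\phi-H_\infty)&\text{if $\End$ is parabolic.}
\end{cases}
\]
By~\eqref{eq-count}, $\nu_PH_\infty=(w_P-\nu_P)(\bar\phi-H_\infty)$, that is, $H_\infty=\bar\phi U_P$. This value does not depend on the subsequence. We conclude with~\eqref{eq-majorant}, letting $\bar\phi\to1$.
\end{proof}

\begin{lemma}\label{th-real}
If $\Lambda=\gamma N\log N$ and $N$ is large enough, then $|v_0|\leq\eu^{-cN}$ on $[-N,N]$.
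\end{lemma}
\begin{proof}
We compare $\log|V|$ with the exponent that appears in the Debye asymptotics of Bessel functions,
\[
\psi(z)=\Re\sqrt{1-z^2}+\log\bigg|\frac z{1+\sqrt{1-z^2}}\bigg|,
\]
where the square root has nonnegative real part. The function $\psi$ is even and continuous on $\C\setminus\{0\}$. It vanishes on $S=\{z\in\R\colon|z|\geq1\}$ and is harmonic outside $S\cup\{0\}$. Moreover $\psi(z)=\log|z|+O(1)$ near $0$, and $\psi(z)=|\Im z|+O(1/|z|)$ near infinity. On $(0,1)$, we have $\psi'(z)=\sqrt{1-z^2}/z$, so $\psi$ is increasing and negative there.

Let $\End$ be an end of $\Sigma_P$. Set $\sigma_\End=\sigma_P$ if $\End$ is hyperbolic, and $\sigma_\End=\sigma$ if it is parabolic. Let $\rho=N\sqrt{\log N}$, which is $o(\Lambda)$. By~\eqref{eq-v}, \eqref{eq-v-hyp} and~\eqref{eq-param},
\begin{equation}\label{eq-apriori}
\log|V|\leq\sigma_\End|\Im\xi|+O(\log N)\quad\text{on }\End\cap\{r\leq|\xi|\leq\rho\}.
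\end{equation}
We claim that on the same set,
\begin{equation}\label{eq-debye}
\log|V|\leq\beta_PN\psi(z)+o(N),\qquad z=\frac{\sigma_\End\xi}{\beta_PN}.
\end{equation}
By the maximum principle, it suffices to check this when $z\in S$, when $|\xi|=\rho$, and when $|\xi|=r$. In the first two cases, $\beta_PN\psi(z)=\sigma_\End|\Im\xi|+o(N)$, and~\eqref{eq-apriori} applies. In the third case, $\beta_PN\psi(z)=-\beta_PN\log N+O(N)$, whereas Lemma~\ref{th-harmonic} gives $\log|V|\leq-(\gamma U_P-o(1))N\log N$. As $\beta_P<\gamma U_P$, the claim is proved.

Let $\xi$ be real with $r\leq|\xi|\leq N$. On a hyperbolic end, $|z|\leq\sigma_P/\beta_P<1$, so~\eqref{eq-debye} gives $|V|\leq\eu^{-cN}$. On a parabolic end, this bound follows from~\eqref{eq-debye} if $|z|\leq1/2$, and from~\eqref{eq-v-par} otherwise. Summing over all the sheets and dividing by $\Delta(\xi)$ gives the bound on $v_0(\xi)$. The case $|\xi|\leq r$ is covered by Lemma~\ref{th-harmonic}.
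\end{proof}

\subsection{Back to the torus}
\begin{proof}[Proof of Proposition~\ref{th-stab}]
The open arcs of radius $\sigma$ centred in $\omega$ cover $\T$. By compactness, finitely many points $x_i\in\omega$ cut $\T$ into intervals $I$ of length at most $2\sigma$.

\step{1}{Regularization} Fix $\varphi\in C_c^\infty(-1,1)$ with integral $1$, and set $\varphi_\Lambda(s)=\Lambda^3\varphi(\Lambda^3s)$. For $\Lambda$ large and $|t|\leq\tau$, define
\[
\tilde g(t,x)=\iint\varphi_\Lambda(s)\varphi_\Lambda(y)\,g(T/2+t+s,x+y)\diff s\diff y.
\]
This is a smooth solution of the adjoint equation. Each of its derivatives is $O(\Lambda^C)$, and each derivative of $M^*\tilde g$ is $O(\Lambda^C\eu^{-\Lambda})$ at the points $x_i$.

We have $c_n(\tilde g(0))=\Theta_nc_n(g(T/2))$, where $\Theta_n=\iint\varphi_\Lambda(s)\varphi_\Lambda(y)\eu^{sG(n)+\iu ny}\diff s\diff y$. For $|n|\leq\Lambda$, $\Theta_n=I_d+O(1/\Lambda)$. By the Cayley-Hamilton theorem, $\ker\mathcal K(n)$ is stable by $G(n)$, hence by the uniformly bounded matrices $\eu^{TG(n)/2}\Theta_n^{-1}$. Since $\ker\mathcal K(n)=(\range[B_n|M])^\perp$, we get for $N\leq\Lambda$
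\begin{equation}\label{eq-dist}
\|\pi_Ng(T)\|^2\leq C\sum_{|n|\leq N}\dist\big(c_n(\tilde g(0)),\ker\mathcal K(n)\big)^2.
\end{equation}

\step{2}{Elimination of the unobserved components} Using~\eqref{eq-cramer}, set
\[
Z=\mathcal K(-\iu\partial_x)\tilde g=(\partial_t^kM^*\tilde g)_{0\leq k<d},\qquad h=Q(-\iu\partial_x)Z=q(-\iu\partial_x)\tilde g.
\]
Then $h$ solves the adjoint equation, and each derivative of $Z$ and $h$ is $O(\Lambda^C\eu^{-\Lambda})$ at the points $x_i$. For an interval $I$ with centre $x_I$, let
\[
\mathcal F_Ih(t,\xi)=\frac1{2\pi}\int_Ih(t,x)\eu^{-\iu\xi(x-x_I)}\diff x.
\]
After integration by parts, $(\partial_t-G(\xi))\mathcal F_Ih$ consists only of boundary terms, which involve $h$ and $\partial_xh$ at the ends of $I$. Hence $v=\Lambda^{-C}\mathcal F_Ih$ satisfies~\eqref{eq-v} if $C$ is large enough.

\step{3}{Conclusion} For $|n|>r$, we have $|q(n)|\geq c$ and
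\[
q(n)c_n(\tilde g(0))=\sum_I\eu^{-\iu nx_I}\mathcal F_Ih(0,n).
\]
So Lemmas~\ref{th-harmonic} and~\ref{th-real} bound the corresponding terms of~\eqref{eq-dist}, as required for items 1 and 2 respectively.

For $|n|<r$, we use the identity $q(-\iu\partial_x)Z=\mathcal K(-\iu\partial_x)h$. Integration by parts gives
\[
q(\xi)\mathcal F_IZ(0,\xi)=\mathcal K(\xi)\mathcal F_Ih(0,\xi)+O(\Lambda^C\eu^{-\Lambda})\qquad(|\xi|=r).
\]
By Lemma~\ref{th-harmonic} and the maximum principle, $|\mathcal F_IZ(0,\xi)|\leq\eu^{-(U-o(1))\Lambda}$ for $|\xi|\leq r$. Summing over $I$, we obtain the same bound for $c_n(Z(0))=\mathcal K(n)c_n(\tilde g(0))$. This bounds the finitely many remaining terms of~\eqref{eq-dist}.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{th-high} and~\ref{th-fixed}]
Let $f_0\in E_N$ with $\|f_0\|\leq1$, let $g$ be an adjoint solution with $\|g(0)\|=1$, and set $y=\|M^*g\|_\omega$. We have $|\langle f_0,g(T)\rangle|\leq\|\pi_Ng(T)\|\leq C$.

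Let $\gamma>\kappa$ and let $N$ be large. We apply item 2 of Proposition~\ref{th-stab} if $y\leq\eu^{-\gamma N\log N}$, and the trivial bound otherwise. In both cases,
\[
|\langle f_0,g(T)\rangle|\leq C\eu^{\gamma N\log N}y+\eu^{-cN}.
\]
By Lemma~\ref{th-dual}, $\cost_N(\epsilon)\leq C\eu^{\gamma N\log N}$ for every $\epsilon\geq\eu^{-cN}$.

Now fix $N$, and let $\theta'>\theta$. Item 1 and Young's inequality give
\[
|\langle f_0,g(T)\rangle|\leq Cy^{1/(1+\theta')}\leq C'\epsilon^{-\theta'}y+\epsilon.
\]
Hence $\cost(f_0,\epsilon)\leq C'\epsilon^{-\theta'}$.
\end{proof}

\section{Lower bounds on the cost}\label{sec-lower}
In this section, $T$ is any time in $(0,T^*)$. After a translation, we may assume that $\omega\subset(\ell/2,2\pi-\ell/2)$. For a slow speed $\mu$, set $s_\mu=(\ell-|\mu|T)/2>0$. We fix a factor $P$ with $\nu_P\geq1$, and a slow end $\End_0$ of $\Sigma_P$ whose speed satisfies $s_\mu=L_P/2$. We also fix $N_0\in\N$, and set $\Delta_0(\xi)=\Delta(\xi)\prod_{|n|\leq N_0}(\xi-n)$.

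\subsection{Two auxiliary functions}
The first function is large on the slow ends and small on the others.

\begin{lemma}\label{th-zeta}
There exists $C_0>0$ with the following property. If $a,b$ are positive integers and $\nu_Pa\geq(w_P-\nu_P)b+C_0$, there is a meromorphic function $\zeta$ on $\overline\Sigma_P$ such that $(\zeta-1)/\Delta_0(\xi)$ is holomorphic on $\Sigma_P$ and
\[
\zeta=\begin{cases}
\xi^a+O(|\xi|^{a-1})&\text{on }\End_0,\\
O(|\xi|^{a-1})&\text{on the other slow ends,}\\
O(|\xi|^{-b})&\text{on the fast ends,}\\
O(|\xi|^{-2b})&\text{on the parabolic ends.}
\end{cases}
\]
\end{lemma}
\begin{proof}
Consider the sheaf of meromorphic functions that are holomorphic multiples of $\Delta_0(\xi)$ on $\Sigma_P$, and that are $O(|\xi|^{a-1})$, $O(|\xi|^{-b})$ and $O(|\xi|^{-2b})$ at the slow, fast and parabolic points at infinity respectively. By~\eqref{eq-count}, it is the sheaf of a divisor of degree
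\[
\nu_P(a-1)-(w_P-\nu_P)b-\deg_\lambda P\cdot\deg\Delta_0.
\]
If $C_0$ is large, this degree exceeds twice the genus of $\overline\Sigma_P$. The first cohomology group of the sheaf then vanishes~\cite[Theorem~17.16]{Forster81}.

Cover $\overline\Sigma_P$ by $\Sigma_P$ and small disjoint discs around the points at infinity. Prescribe the function $1$ on $\Sigma_P$, the function $\xi^a$ on the disc of $\End_0$, and $0$ on the other discs. Their differences form a cocycle of the sheaf, hence a coboundary. So there is a global meromorphic function $\zeta$ that differs from each prescribed function by a section of the sheaf.
\end{proof}

The second function keeps each slow wave away from $\omega$. For $\alpha\geq1$, consider the normalized Bessel function
\[
\mathcal J_\alpha(y)=\Gamma(\alpha+1)(2/y)^\alpha J_\alpha(y).
\]
By Poisson's formula, it is the Fourier transform of the probability density proportional to $(1-x^2)^{\alpha-1/2}$ on $[-1,1]$. So it is entire, even and bounded by $1$ on $\R$, and $\mathcal J_\alpha\to1$ locally uniformly as $\alpha\to\infty$. We also use three classical estimates~\cite[\S\S7.21, 13.42, 8.2]{Watson44}:
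\begin{gather}
|\mathcal J_\alpha(y)|\leq C_\alpha|y|^{-\alpha-1/2}\eu^{|\Im y|}\qquad(y\in\C\setminus\{0\}),\label{eq-hankel}\\
|J_\alpha(y)|\leq1\quad(y>0),\qquad J_\alpha(\alpha)\geq c\,\alpha^{-1/3}\quad(\alpha\text{ large}).\label{eq-bessel}
\end{gather}

\begin{lemma}\label{th-X}
Let $X_*\in\C^d$. For $\alpha$ large, there exist an entire function $X_\alpha$ and a function $Y_\alpha$ on $\{|\xi|\geq r\}$, with values in $\C^d$, such that
\[
\Pi(p)X_\alpha(\xi)=\begin{cases}
\mathcal J_\alpha(s_\mu\xi)\,\Pi(p)Y_\alpha(\xi)&\text{on the slow ends of speed }\mu,\\
\Pi(p)Y_\alpha(\xi)&\text{on the other ends.}
\end{cases}
\]
As $\alpha\to\infty$, $Y_\alpha\to X_*$ uniformly on $\{|\xi|\geq r\}$, and $X_\alpha\to X_*$ locally uniformly on $\C$.
\end{lemma}
\begin{proof}
This is a Wiener-Hopf factorization near the identity (see~\cite{CG81}). Set
\[
W_\alpha(\xi)=I_d+\sum_{\mu\text{ slow}}(\mathcal J_\alpha(s_\mu\xi)-1)\Pi^\h_\mu(\xi).
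\]
We work in the Banach algebra of Laurent series $\sum a_k\xi^k$ with norm $\sum|a_k|r^k$. Let $\mathsf P_-$ be the projection on the negative powers. Since $W_\alpha\to I_d$ uniformly near the circle $|\xi|=r$, it also converges in this algebra. For large $\alpha$, a Neumann series therefore solves
\[
Y_\alpha=X_*-\mathsf P_-\big((W_\alpha-I_d)Y_\alpha\big),
\]
and $Y_\alpha\to X_*$ in norm. The series $Y_\alpha$ has no positive power. So it is holomorphic for $|\xi|>r$, continuous for $|\xi|\geq r$, and tends to $X_*$ uniformly there.

The equation also gives $\mathsf P_-(W_\alpha Y_\alpha)=0$. Thus $W_\alpha Y_\alpha$ extends holomorphically to the disc, and by Morera's theorem it defines an entire function $X_\alpha$. This function tends to $X_*$ on every circle $|\xi|=\rho\geq r$, hence locally uniformly. The formula for $\Pi(p)X_\alpha$ follows from the definition of $W_\alpha$.
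\end{proof}

\subsection{Construction of almost invisible solutions}
Fix $a$, $b$ and $\zeta$ as in Lemma~\ref{th-zeta}, a number $\eta\in(0,1)$, and a nonzero polynomial $\varpi$ such that $\varpi\Pi_P$ is a polynomial. For a large integer $j$, set
\[
n_j=\lceil2(1+\eta)aj/L_P\rceil,\qquad\alpha=n_jL_P/2.
\]
Thus $\alpha=O(j)$ and $\alpha-aj\geq\eta aj$. Let $\epsilon_0=1/(2C_1)$, with $C_1$ as in~\eqref{eq-hyp}. Unlike the other constants below, $\epsilon_0$ does not depend on $a$, $b$ or $\eta$.

\begin{prop}\label{th-construction}
For every $X_*\in\C^d$, there are adjoint solutions $g_j$, defined for large $j$, with the following properties.
\begin{enumerate}
\item $\|g_j(0)\|\leq\eu^{Cj}j^{aj}$ and $\|M^*g_j\|_\omega\leq\eu^{Cj}j^{-bj}$. If $\nu_P=w_P$, then $g_j=0$ on $[0,T]\times\omega$.
\item For $|n|\leq N_0$, $c_n(g_j(T))\to\eu^{TG(n)/2}(\varpi\Pi_P)(n)X_*$ as $j\to\infty$.
\item If $X_*$ is suitably chosen, there are trigonometric polynomials $f_j\in E$, of norm $1$ and degree at most $(1+\eta)n_j$, such that
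\[
|\langle f_j,g_j(T)\rangle|-\epsilon_0\|g_j(0)\|\geq\eu^{-Cj}j^{aj}.
\]
\end{enumerate}
\end{prop}
\begin{proof}
For $t\in[0,T]$ and $p\in\Sigma_P$, set
\[
F_j(t,p)=\varpi(\xi)\,\zeta(p)^j\,\eu^{(t-T/2)G(\xi)}\,\Pi(p)X_\alpha(\xi).
\]

\step{1}{Definition of the solutions} The function $F_j(t,\cdot)$ is holomorphic on the ends. Write $\zeta^j\Pi=\Pi+(\zeta^j-1)\Pi$. By Lemma~\ref{th-zeta}, the second term is $\prod_{|n|\leq N_0}(\xi-n)$ times a holomorphic function on $\Sigma_P$. Hence the trace $\widehat F_j(t,\xi)$ of $F_j$ is entire, and
\begin{equation}\label{eq-low}
\widehat F_j(t,n)=\eu^{(t-T/2)G(n)}(\varpi\Pi_P)(n)X_\alpha(n)\qquad(|n|\leq N_0).
\end{equation}
On a slow end, we use~\eqref{eq-hyp}, \eqref{eq-hankel} and the identity $s_\mu+|\mu|T/2=\ell/2$. For $j$ large, they give
\begin{equation}\label{eq-slow}
|F_j(t,p)|\leq C_j|\xi|^{C+aj-\alpha}\eu^{\ell|\Im\xi|/2}\leq C_j'|\xi|^{-2}\eu^{\ell|\Im\xi|/2},
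\end{equation}
where only $C_j$ and $C_j'$ depend on $j$.

We truncate each end $\End$ at a radius $R_\End$, equal to $+\infty$ if $\End$ is slow, to $j+\frac12$ if it is fast, and to $\lfloor\sqrt j\rfloor+\frac12$ if it is parabolic. Define
\begin{equation}\label{eq-gj}
g_j(t,x)=\sum_{|n|<r}\widehat F_j(t,n)\eu^{\iu nx}+\sum_\End\ \sum_{r<|n|<R_\End}\ \sum_{p\in\End,\ \xi(p)=n}F_j(t,p)\eu^{\iu nx}.
\end{equation}
The series converges absolutely by~\eqref{eq-slow}, and each coefficient solves $X'=G(n)X$. So $g_j$ is an adjoint solution. For large $j$, no frequency $|n|\leq N_0$ is truncated, and item 2 follows from~\eqref{eq-low}.

\step{2}{Upper bound on the observation} Let $x\in[\ell/2,2\pi-\ell/2]$ and $k_x(\xi)=\eu^{\iu x\xi}/(\eu^{2\iu\pi\xi}-1)$. The residue of $k_x$ at $n\in\Z$ is $\eu^{\iu nx}/2\iu\pi$. On circles with radius in $\N+\frac12$, we have $|k_x(\xi)|\leq C\eu^{-\ell|\Im\xi|/2}$.

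We apply the residue theorem to $\widehat F_jk_x$ in the disc $|\xi|<r$, and to $F_jk_x$ on each end between the radii $r$ and $R_\End$. The integrals at radius $r$ cancel, because $\widehat F_j$ is the trace of $F_j$. On a slow end, the integral over $\End(\rho)$ tends to $0$ as $\rho\to\infty$ in $\N+\frac12$, by~\eqref{eq-slow}. We are left with
\[
g_j(t,x)=\sum_{\End\text{ fast or parabolic}}\ \int_{\End(R_\End)}F_j(t,p)k_x(\xi)\diff\xi.
\]
If $\nu_P=w_P$, the sum is empty. Otherwise, on each of these curves, $|\zeta|\leq Cj^{-b}$ and $|\eu^{(t-T/2)G}\Pi(p)|\leq\eu^{Cj}$. The latter bound comes from~\eqref{eq-hyp} on the fast ends, and from $|G(\xi)|\leq Cj$ on the parabolic ends. Since $\Pi(p)X_\alpha=\Pi(p)Y_\alpha$ there and $Y_\alpha$ is bounded, we get $|g_j(t,x)|\leq\eu^{Cj}j^{-bj}$.

\step{3}{Upper bound on the solutions} Write $g_j=g_j^0+g_j^1$, where $g_j^0$ is the contribution of $\End_0$ to~\eqref{eq-gj}. The frequencies $|n|<r$ contribute at most $\eu^{Cj}$ to the norm, by the maximum principle. The fast and parabolic ends also contribute at most $\eu^{Cj}$, because $\zeta$ is bounded on them.

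Consider a slow end, and let $a'=a$ if it is $\End_0$ and $a'=a-1$ otherwise. By~\eqref{eq-bessel} and $\Gamma(\alpha+1)\leq\alpha^\alpha$, we have $|\mathcal J_\alpha(s_\mu n)|\leq\min(1,(Cj/|n|)^\alpha)$. Since $\alpha-a'j\to\infty$, this end contributes at most
\[
C^j\sum_{n\geq1}n^{C+a'j}\min\big(1,(Cj/n)^\alpha\big)\leq\eu^{C'j}j^{a'j}.
\]
Therefore, for $0\leq t\leq T$,
\begin{equation}\label{eq-sizes}
\|g_j^0(t)\|\leq\eu^{Cj}j^{aj},\qquad\|g_j^1(t)\|\leq\eu^{Cj}j^{(a-1)j}.
\end{equation}
This completes the proof of item 1.

\step{4}{Frequency localization} The projection $\Pi(p)$ is meromorphic at the point at infinity of $\End_0$, and its norm is at least $1$. In a local coordinate $z$ centred at this point, we thus have $\Pi(p)=z^{-k}(\Pi_*+O(z))$ with $k\geq0$ and $\Pi_*\neq0$. We choose $X_*$ such that $\Pi_*X_*\neq0$. By Stirling's formula,
\[
\mathcal A_j:=\Gamma(\alpha+1)(2/\alpha)^\alpha n_j^{aj}\geq\eu^{-Cj}j^{aj}.
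\]
On $\End_0\cap\{|\xi|\geq n_j\}$, the ratio $|\zeta|^j/|\xi|^{aj}=(1+O(1/j))^j$ lies between two positive constants.

Let $p\in\End_0$ be above $n_j$. For large $j$, we have $|\Pi(p)Y_\alpha(n_j)|\geq c$. Moreover $F_j(T,p)=\Pi(p)c_{n_j}(g_j^0(T))$, and the Bessel function in $F_j(T,p)$ is evaluated at $\alpha$. Hence~\eqref{eq-hyp} and~\eqref{eq-bessel} give
\begin{equation}\label{eq-peak}
\|g_j^0(T)\|\geq j^{-C}|F_j(T,p)|\geq j^{-C'}\mathcal A_j.
\end{equation}
For $|n|\geq n_j$, the first inequality of~\eqref{eq-bessel} gives
\[
|c_n(g_j^0(T))|\leq C|n|^C\mathcal A_j(n_j/|n|)^{\alpha-aj}.
\]
Since $\alpha-aj\geq\eta aj$, the frequencies $|n|>(1+\eta)n_j$ contribute at most $\eu^{-cj}\mathcal A_j=o(\|g_j^0(T)\|)$ to the norm of $g_j^0(T)$.

\step{5}{Conclusion} Let $f_j$ be the part of $g_j^0(T)$ with frequencies $|n|\leq(1+\eta)n_j$, divided by its norm. It has only frequencies $|n|>r$, for which $q(n)\neq0$, so it belongs to $E$. By~\eqref{eq-sizes} and~\eqref{eq-peak}, $\|g_j^1(t)\|=o(\|g_j^0(T)\|)$ for $0\leq t\leq T$. By~\eqref{eq-hyp}, $\|g_j^0(0)\|\leq C_1\|g_j^0(T)\|$. Consequently,
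\[
|\langle f_j,g_j(T)\rangle|-\epsilon_0\|g_j(0)\|\geq\big(\tfrac12-o(1)\big)\|g_j^0(T)\|,
\]
and item 3 follows from~\eqref{eq-peak}.
\end{proof}

\subsection{End of the proofs of the main results}
If $\nu_P<w_P$, we can take $b$ large and $a=\lceil((w_P-\nu_P)b+C_0)/\nu_P\rceil$ in Lemma~\ref{th-zeta}. The ratio $b/a$ is then as close to $\theta_P$ as we wish.

\begin{proof}[Proof of the lower bound in Theorem~\ref{th-high}]
Choose $P$ that attains the maximum defining $\kappa$, and take $N_0=0$ and $\varpi=\Delta$. For $N$ large, let $j$ be the largest integer with $(1+\eta)n_j\leq N$. Then $j\sim L_PN/(2a(1+\eta)^2)$. By Lemma~\ref{th-dual} and items 1 and 3 of Proposition~\ref{th-construction}, $\cost_N(\epsilon_0)\geq\eu^{-Cj}j^{(a+b)j}$. Hence
\[
\liminf_{N\to\infty}\frac{\log\cost_N(\epsilon_0)}{N\log N}\geq\frac{L_P}2\cdot\frac{1+b/a}{(1+\eta)^2}.
\]
The right-hand side tends to $\kappa$ as $\eta\to0$ and $b/a\to\theta_P$. Finally, $\cost_N(\epsilon)\geq\cost_N(\epsilon_0)$ for $\epsilon\leq\epsilon_0$.
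\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th-fixed}]
Choose $P$ with $\theta_P=\theta$. Let $f_0$ be a trigonometric polynomial of degree $N_0$. Assume that for some integer $n_*$ that is not a pole of $\Pi_P$, the coefficient $c_{n_*}(f_0)$ is a nonzero element of $\range\Pi_P(n_*)$. Such data exist in $E$: it suffices to take a single frequency $n_*>r$. If $\chi$ is irreducible, then $\Pi_P=I_d$, and every nonzero trigonometric polynomial has this property.

Let $\varpi$ be the least common denominator of the entries of $\Pi_P$, multiplied by $\prod_{|n|\leq N_0,\,n\neq n_*}(\xi-n)$. Since $\varpi(n_*)\neq0$ and $G(n_*)$ commutes with $\Pi_P(n_*)$, we can choose $X_*$ such that
\[
\eu^{TG(n_*)/2}(\varpi\Pi_P)(n_*)X_*=c_{n_*}(f_0).
\]
By item 2 of Proposition~\ref{th-construction}, $\langle f_0,g_j(T)\rangle\to|c_{n_*}(f_0)|^2$.

With $C$ as in item 1, let $j$ be the largest integer such that $\epsilon\,\eu^{Cj}j^{aj}\leq|c_{n_*}(f_0)|^2/2$. Then $aj\log j\sim\log(1/\epsilon)$ as $\epsilon\to0$, and Lemma~\ref{th-dual} gives
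\[
\cost(f_0,\epsilon)\geq c\,\eu^{-Cj}j^{bj}=\epsilon^{-b/a+o(1)}.
\]
We conclude by letting $b/a\to\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-time}]
If $T<\Ta$, choose $P$ with $\nu_P=w_P$. For large $j$, Proposition~\ref{th-construction} gives $M^*g_j=0$ on $(0,T)\times\omega$ and $|\langle f_j,g_j(T)\rangle|>\epsilon_0\|g_j(0)\|$. Hence $\cost(f_j,\epsilon_0)=+\infty$.

Let now $T>\Ta$ be arbitrary. Choose $T'\in(\Ta,T)$ with $|\mu|T'\neq\ell$ for all $\mu$. Let $g(0)$ be orthogonal to the states reachable from $0$ in time $T$. By~\eqref{eq-dual}, $M^*g=0$ on $(0,T)\times\omega$. Proposition~\ref{th-stab}, applied at time $T'$ with $\Lambda\to\infty$, shows that $c_n(g(T'))\in\ker\mathcal K(n)$ for all $n$. These spaces are stable by $G(n)$, so $g(0)$ is orthogonal to $E$. The closure of the reachable space therefore contains $E$. Since the free evolution preserves $E$, the result follows.
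\end{proof}

\begin{proof}[Proof of Corollary~\ref{th-sobolev}]
Let $f_0\in E$ with $\|f_0\|_{H^s}\leq1$. The free evolution of $f_0-\pi_Nf_0$ has norm at most $CN^{-s}$ at time $T$. We can choose $N$ of order $\epsilon^{-1/s}$ such that $CN^{-s}+\eu^{-\sqrt N}\leq\epsilon$. Then $\cost(f_0,\epsilon)\leq\cost_N(\eu^{-\sqrt N})$.

Conversely, $\|f_0\|_{H^s}\leq(2N)^s\|f_0\|$ on $E_N$. If $N$ is the largest integer with $(2N)^s\epsilon\leq\epsilon_0$, the supremum in the statement is at least $(2N)^{-s}\cost_N(\epsilon_0)$. Both bounds now follow from Theorem~\ref{th-high}.
\end{proof}

\section{Systems of two and three equations}\label{sec-examples}
\subsection{The linearized barotropic Navier-Stokes system}
Linearizing around a constant density $\bar\rho>0$ and a constant velocity $\bar v\in\R$ leads to~\eqref{Syst} with
\begin{equation}\label{eq-NS}
B=\begin{pmatrix}0&0\\0&\delta\end{pmatrix},\qquad A=\begin{pmatrix}\bar v&\bar\rho\\\beta&\bar v\end{pmatrix},\qquad K=0,
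\end{equation}
where $\delta,\beta>0$, see~\cite[\S1.4.4]{BKL20}.

\begin{prop}
Consider~\eqref{eq-NS} with a control on the density, on the velocity, or on both. Then $E$ is the space of data whose uncontrolled component, if there is one, has zero mean. Let $T>0$ with $|\bar v|T<\ell$. For every small enough $\epsilon>0$,
\[
\log\cost_N(\epsilon)\sim\tfrac34(\ell-|\bar v|T)\,N\log N\qquad(N\to\infty).
\]
For every nonzero trigonometric polynomial $f_0\in E$, $\cost(f_0,\epsilon)=\epsilon^{-1/2+o(1)}$ as $\epsilon\to0$.
\end{prop}
\begin{proof}
For $n\neq0$, the off-diagonal entries of $B_n$ are nonzero, and $B_0=0$. This gives \eqref{H5} and the description of $E$. With $\lambda'=\lambda-\iu\bar v\xi$, we have $\chi=\lambda'^2+\delta\xi^2\lambda'+\beta\bar\rho\xi^2$. Its discriminant $\xi^2(\delta^2\xi^2-4\beta\bar\rho)$ is not a square, so $\chi$ is irreducible. Theorems~\ref{th-high} and~\ref{th-fixed} apply with $w_\chi=3$ and $\nu_\chi=1$.
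\end{proof}

\subsection{Two transport equations and one heat equation}
Let $A=\diag(\mu_1,\mu_2,0)$ with $0<\mu_1<\mu_2$, let $B=\diag(0,0,1)$ and $M=I_3$. The minimal time of null-controllability is $T^*=\ell/\mu_1$ for every $K$. Below this time, the zero order coupling matters.

If $-K$ is the matrix of a cyclic permutation of the three components, then
\[
\chi=(\lambda-\iu\mu_1\xi)(\lambda-\iu\mu_2\xi)(\lambda+\xi^2)-1.
\]
A reducible monic cubic has a polynomial root $\lambda(\xi)$. Such a root would make the three brackets constant, which is impossible. So $\chi$ is irreducible, $\Ta=0$, and
\[
(\theta,\kappa)=\begin{cases}
\big(1,\ \ell-\mu_1T\big)&\text{if }0<T<\ell/\mu_2,\\[2pt]
\big(\tfrac13,\ \tfrac23(\ell-\mu_1T)\big)&\text{if }\ell/\mu_2<T<\ell/\mu_1.
\end{cases}
\]

If instead the only nonzero entries of $K$ are $k_{12}=k_{21}=-1$, the factors are $\lambda+\xi^2$ and $(\lambda-\iu\mu_1\xi)(\lambda-\iu\mu_2\xi)-1$. Then $\Ta=\ell/\mu_2$ lies strictly between $0$ and $T^*$, and $(\theta,\kappa)=(1,\ell-\mu_1T)$ for $\Ta<T<T^*$.

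\end{document}
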